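\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\stat}[1]{\bigskip\noindent\textbf{#1}}

\begin{document}

\begin{center}
{\Large \textbf{S-estimators and robust multiple-set linear canonical analysis in high dimension}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} We study the S-estimator of scatter, defined as a global minimizer, and the multiple-set linear canonical analysis based on it, for elliptical data whose dimension is proportional to the sample size. The shape of the loss is fixed, the rescaled radial law converges, and the dimension ratio is below the exact-fit bound. A scalar variational problem gives the limit of the normalized log-determinant. When its solution is unique, it also gives the limits of the robust distances, of the spectrum and of the test statistic for mutual non-correlation. For normal data we find a critical ratio. Below it, an S-estimator with continuously differentiable loss is equivalent in operator norm to a multiple of the empirical covariance. Above it, the estimator inflates the correlations between independent sets. We also determine the exponential rate of the distance beyond which a point mass of outliers is rejected.

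\section{Introduction}

\noindent Let $K\geq2$ be a fixed integer and let $X_1,\dots,X_K$ be random vectors with values in $\mathcal X_k=\mathbb R^{p_k}$. Put $q=p_1+\dots+p_K$ and let $V$ be the scatter operator of $X=(X_1,\dots,X_K)$. For a positive definite operator $A$ on $\mathbb R^q$, denote by $f(A)$ its block diagonal part and put
\[
T(A)=f(A)^{-1/2}A\,f(A)^{-1/2}-\I .
\]
Multiple-set linear canonical analysis (MSLCA) is the spectral analysis of $T(V)$ (e.g., \cite{kettenring}, \cite{nkiet}). The eigenvalues, called canonical coefficients, lie in $[-1,K-1]$. Djemby Bivigou and Nkiet \cite{dn} made the method robust by estimating $V$ with an S-estimator $\widetilde V_n$ (\cite{davies}, \cite{lopuhaa}). For fixed $q$, they studied the influence functions and the asymptotic distribution of $\widetilde T_n=T(\widetilde V_n)$, and they based a test for mutual non-correlation on $\widetilde S_n=\frac12\tr(\widetilde T_n^2)$.

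Pooling several sets easily makes $q$ comparable to the sample size $n$. Classical canonical correlations are well understood in that regime (e.g., \cite{bao}), and so are the M-estimators of Maronna and Tyler (\cite{cps}, \cite{louart}, \cite{morales}, \cite{zcs}). These M-estimators solve a monotone equation with a unique solution, but their breakdown point is at most of order $1/q$. An S-estimator has a high breakdown point and is the global solution of a non-convex problem, which its estimating equations need not identify. Its behaviour for large $q$ has been examined at the population level and by simulation (\cite{maronna}, \cite{rocke}, \cite{rw}). As far as we know, its limit for $q/n\to c>0$ has not been determined.

In this paper we reduce that question to a scalar variational problem, with no convexity condition on the loss. Two known ideas are used. The first is the duality between covering ellipsoids and D-optimal designs \cite{titterington}. The second is the concentration of spectral statistics at speed $n^2$ \cite{gz}, which survives a union bound over exponentially many choices, as in \cite{chen}. Our results are first-order limits. We do not obtain the fluctuations of $\widetilde S_n$, nor the extreme eigenvalues for normal data above the critical ratio.

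The estimator and the assumptions are given in Section 2, and the variational formula in Section 3. Section 4 deals with the critical ratio and with equivalence in operator norm, and Section 5 with outliers. The remaining sections contain the proofs.

\section{The S-estimator in high dimension}

\noindent Let $X^{(1)},\dots,X^{(n)}$ be an i.i.d. sample of $X$, whose law depends on $n$. Given a loss $\xi$ and a number $b$, the S-estimator $(\widetilde\mu_n,\widetilde V_n)$ minimizes $\det G$ over the vectors $m$ and the positive definite operators $G$ such that
\begin{equation}\label{S}
\frac1n\sum_{i=1}^n\xi\big(d_i(m,G)\big)\leq b,\qquad d_i(m,G)=\frac1q\big\|G^{-1/2}(X^{(i)}-m)\big\|^2 .
\end{equation}
We write $d_i=d_i(\widetilde\mu_n,\widetilde V_n)$ for the robust distances, and we make the following assumptions.

\bigskip

\noindent$(\mathscr A_1)$: $p_k/n\to c_k>0$ for each $k$, and $0<b<1-c$, where $c=\sum_kc_k$;

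\bigskip

\noindent$(\mathscr A_2)$: $X^{(i)}=\mu+\sqrt{R_i}\,V^{1/2}U_i$, where $V$ is positive definite, $U_i$ is uniform on the sphere of radius $\sqrt q$, and $R_i>0$ is independent of $U_i$ and converges in distribution, as $n\to\infty$, to a variable $R$ with values in $(0,\infty)$;

\bigskip

\noindent$(\mathscr A_3)$: $\xi:[0,\infty)\to[0,1]$ is fixed, nondecreasing, left-continuous and Lipschitz near $0$, with $\xi(0)=0$ and $\xi(t)=1$ for $t>1$.

\bigskip

\noindent No moment is required. Normal data correspond to $R=1$. The hypothesis $\mathscr H_0$ of mutual non-correlation is $V=f(V)$.

Our loss is a function of the squared distance. A loss $\xi_0$ of \cite{dn}, with cut-off $c_0$, gives the $C^1$ function $\xi(t)=\xi_0(c_0\sqrt t)/\xi_0(c_0)$. Changing the cut-off multiplies $\widetilde V_n$ by a scalar and leaves $\widetilde T_n$ unchanged. Tukey's loss is $\xi(t)=1-(1-t)_+^3$, and $\xi=\mathbf 1_{(1,\infty)}$ gives the minimum volume ellipsoid.

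If $c>1-b$, a hyperplane through $q$ observations makes the infimum of $\det G$ zero. Under $(\mathscr A_1)$ the minimum is almost surely attained for large $n$. Indeed, the constraint is closed, and each feasible ellipsoid $\{d\leq1\}$ contains more than $q+1$ points in general position. Our results hold for any choice among the minimizers.

\section{A variational formula}

\noindent Put $J(x)=x-1-\log x$. We call $(\gamma,u)$ \emph{admissible} if $\gamma>0$ is a number, $u$ is a random variable in $(0,1]$ defined jointly with $R$, and $\E\,\xi(\gamma Ru)\leq b$. Consider the problem
\begin{equation}\label{var}
v(b)=\inf_{(\gamma,u)\ \mathrm{admissible}}F(\gamma,u),\qquad F(\gamma,u)=\frac1c\,\E J(u)-\log\gamma .
\end{equation}
A solution is identified with $\gamma$ and the law of $(R,u)$. We attach to it the variable
\[
a=\frac{1-u}{c\gamma u}.
\]
In the proofs, $1-u$ appears as the leverage of an observation and $a/R$ as its weight.

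\stat{Theorem 3.1.} \textsl{Assume $(\mathscr A_1)$ to $(\mathscr A_3)$.}

\noindent$(i)$ \textsl{The set of solutions of \eqref{var} is nonempty and weakly compact.}

\noindent$(ii)$ \textsl{For each solution, $\E u=1-c$ and $\E\,\xi(\gamma Ru)=b$, the variables $a$ and $a/R$ are bounded, and there is $\lambda>0$ such that $\gamma Ru\in\mathcal D(\gamma R)$ almost surely, where}
\[
\mathcal D(s)=\arg\min_{t>0}\big\{t/s-\log t+c\lambda\,\xi(t)\big\}.
\]
$(iii)$ \textsl{Fix $\xi$, $b$ and the law of $R$. If this law has no atom, the solution is unique for all $c\in(0,1-b)$ outside a countable set.}

\bigskip

\noindent If $\xi$ is $C^1$, the first-order condition at $d=\gamma Ru$, together with $\E u=1-c$, gives
\begin{equation}\label{foc}
a/R=\lambda\,\xi'(d),\qquad \lambda\,\E\big(d\,\xi'(d)\big)=1 .
\end{equation}
Let $\mathrm{MP}_a$ be the generalized Marchenko--Pastur law \cite{mp} whose Stieltjes transform $s(z)$ solves $z=-1/s+\E[a/(1+cas)]$. Put $h_k=g_ka/(1+g_ka)$, where $g_k>0$ is determined by $\E h_k=c_k$, and
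\[
\kappa=\frac{\sum_{\ell<k}\E(h_kh_\ell)}{\sum_{\ell<k}c_kc_\ell},\qquad p_*=\sum_{\ell<k}p_kp_\ell .
\]
Distances between laws are taken in the L\'evy--Prokhorov metric.

\stat{Theorem 3.2.} \textsl{Assume $(\mathscr A_1)$ to $(\mathscr A_3)$. The following convergences hold in probability.}

\noindent$(i)$ $q^{-1}\log\det(V^{-1}\widetilde V_n)\to v(b)$.

\noindent$(ii)$ \textsl{If \eqref{var} has a unique solution, the empirical law of the pairs $(R_i,d_i)$ converges to the law of $(R,\gamma Ru)$, and the spectral distribution of $V^{-1}\widetilde V_n$ converges to $\mathrm{MP}_a$. Under $\mathscr H_0$, moreover, $n\widetilde S_n/p_*\to\kappa$.}

\noindent$(iii)$ \textsl{Without uniqueness, the distance from each quantity in $(ii)$ to the set of limits given by the solutions tends to $0$.}

\noindent$(iv)$ \textsl{If the solution is unique, let $a_1^\circ,\dots,a_n^\circ$ be i.i.d. copies of $a$, independent of the sample. Then, whatever $V$ is, the distance between the spectral distributions of $\widetilde T_n$ and of $T\big(n^{-1}\sum_ia_i^\circ V^{1/2}U_iU_i^{\top}V^{1/2}\big)$ tends to $0$.}

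\bigskip

\noindent Thus the robust canonical coefficients are distributed like the classical ones of an elliptical sample in which $R$ is replaced by $a$.

Each $h_k$ is a strictly increasing function of $a$. Hence $\kappa\geq1$, with equality if and only if $u$ is constant. If $R$ is unbounded, then $\kappa>1$: since $u$ is bounded away from $0$, Theorem 3.1$(ii)$ gives $u=1$ for large $R$. A test that compares $n\widetilde S_n/\kappa_n$ with a fixed upper quantile of $\chi^2_{p_*}$ has level tending to $1$ whenever $\limsup\kappa_n$ is smaller than the least value of $\kappa$.

The robust distances of clean data may split into separate groups. Take Tukey's loss, $1/2<c<1-b$, and $R$ with full support, as for Student laws. Since $t\xi'(t)\leq4/9$, \eqref{foc} gives $\lambda\geq9/4$. The function minimized in $\mathcal D(s)$ then has second derivative $9/4-2c\lambda<0$ at $t=2/3$. So every limit law of the $d_i$ has a gap around $2/3$, with mass on both sides.

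\section{Critical ratio and equivalence in operator norm}

\noindent Let $t_0=\max\{t:\xi(t)\leq b\}$. Let $\Theta$ be the set of bounded positive random variables $\theta$ such that $\E\,\xi(\theta)\leq b$ and $\E\theta>t_0$. Putting $\Delta(\theta)=\log\E\theta-\E\log\theta$ and
\begin{equation}\label{cstar}
c^*=\min\left\{1-b,\ \inf_{\theta\in\Theta}\max\left(\frac{\Delta(\theta)}{\log(\E\theta/t_0)},\ 1-\frac{\E\theta}{\operatorname{ess\,sup}\theta}\right)\right\},
\end{equation}
we have:

\stat{Theorem 4.1.} \textsl{Assume $(\mathscr A_1)$ and $(\mathscr A_3)$, and let $X$ be normal with covariance $V$.}

\noindent$(i)$ \textsl{If $c<c^*$, the only solution of \eqref{var} is $u=1-c$, $\gamma=t_0/(1-c)$. Under $\mathscr H_0$, $n\widetilde S_n/p_*\to1$ in probability.}

\noindent$(ii)$ \textsl{If $c>c^*$, no solution has constant $u$. There is $\eta>0$ such that, under $\mathscr H_0$, $P(n\widetilde S_n/p_*>1+\eta)\to1$.}

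\noindent$(iii)$ \textsl{For Tukey's loss with $b\leq1/2$, $c^*=1-b$. For the minimum volume ellipsoid, $c^*=0$. If $\xi$ is $C^2$ near $t_0$ and $\xi'(t_0)>0$, then}
\[
0<c^*\leq\frac{2(1-b)}{t_0\,\xi'(t_0)} .
\]

\noindent Both phases therefore occur for every smooth loss with $t_0\xi'(t_0)>2$. Steep losses are those recommended in high dimension (\cite{maronna}, \cite{rocke}).

The next result controls each canonical coefficient. For weights $w_i\geq0$, let $\mu(w)$ be the weighted mean of the sample, and let
\[
C(w)=\frac1n\sum_{i=1}^nw_i\big(X^{(i)}-\mu(w)\big)\big(X^{(i)}-\mu(w)\big)^{\top}.
\]

\stat{Theorem 4.2.} \textsl{Assume $(\mathscr A_1)$ to $(\mathscr A_3)$, with $\xi$ of class $C^1$ on $[0,\infty)$. Consider either of the following cases:}

\noindent$(a)$ \textsl{$X$ is normal with covariance $V$ and $c<c^*$; put $w_i^\circ=1/t_0$.}

\noindent$(b)$ \textsl{The solution of \eqref{var} is unique and $\mathcal D(s)$ is a single point for every $s>0$; put $w_i^\circ=\lambda\,\xi'(\mathcal D(\gamma R_i))$.}

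\noindent\textsl{Then, in probability and in operator norm,}
\[
\big\|C(w^\circ)^{-1/2}\,\widetilde V_n\,C(w^\circ)^{-1/2}-\I\big\|\to0 ,
\]
\textsl{and the largest difference between the ordered eigenvalues of $\widetilde T_n$ and of $T(C(w^\circ))$ tends to $0$.}

\bigskip

\noindent With Tukey's loss, $b\leq1/2$ and normal data, the robust and classical canonical coefficients thus agree asymptotically for every $c<1-b$ and every $V$. Case $(b)$ is a counterpart, for S-estimators, of the main theorem of \cite{cps}. Its condition on $\mathcal D$ holds when $c\lambda\xi(t)-\log t$ is strictly convex, which for Tukey's loss means $c\lambda\leq9/8$.

\section{Rejection of outliers}

\noindent We add to the sample $n_0$ copies of a point $x_0$, and compute the S-estimator from the $n+n_0$ points. Let $d_0$ be the robust distance of $x_0$, and write $V^{-1/2}(x_0-\mu)=r_0e$, with $r_0>0$ and $e=(e_1,\dots,e_K)$ of norm $1$.

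\stat{Theorem 5.1.} \textsl{Assume $(\mathscr A_1)$ to $(\mathscr A_3)$, $n_0/n\to\alpha>0$ and $q^{-1}\log r_0\to\omega\in(0,\infty)$. Put $b_+=(1+\alpha)b$ and $b_-=b_+-\alpha$, and suppose that $0<b_-$ and $b_+<1-c$. Then}
\[
\omega^*=\tfrac12\big(v(b_-)-v(b_+)\big)>0 .
\]
$(i)$ \textsl{If $\omega>\omega^*$, then $P(d_0>1)\to1$.}

\noindent$(ii)$ \textsl{If $\omega<\omega^*$, then $P(d_0\leq1)\to1$. If, in addition, $\mathscr H_0$ holds and the $\|e_k\|$ are bounded away from $0$, the largest eigenvalue of $\widetilde T_n$ tends to $K-1$ in probability.}

\bigskip

\noindent So an arbitrarily small fraction of exponentially remote outliers can be accepted, and can make uncorrelated sets appear perfectly correlated. The difficulty caused by concentrated outliers in high dimension was pointed out in \cite{rocke} and \cite{rw}.

\section{Proof of Theorem 3.1}

$(i)$. Taking $u=1$ and $\gamma$ small shows that $v(b)<\infty$. Put $\beta=(1-b+c)/2>c$, and choose $B$ with $P(R<1/B)\leq1-b-\beta$. If $\theta$ has values in $[0,\infty]$ and $\E\,\xi(R\theta)\leq b$, then $P(R\theta\leq1)\geq1-b$, so $P(\theta\leq B)\geq\beta$. Moreover,
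\begin{equation}\label{coer}
P(\gamma u\leq B)\geq\beta\quad\Longrightarrow\quad F(\gamma,u)\geq\frac\beta c\,J\big(\min(B/\gamma,1)\big)-\log\gamma ,
\end{equation}
and this bound tends to $+\infty$ as $\gamma\to0$ or $\gamma\to\infty$. Along a minimizing sequence, $\gamma$ therefore stays in a compact subset of $(0,\infty)$. The laws of $(R,u)$ on $(0,\infty)\times[0,1]$ are tight. Both $\xi$ and $J$, with $J(0)=\infty$, are lower semicontinuous. Hence every minimizing sequence has a subsequence converging to a solution.

\medskip

\noindent$(ii)$. Let $(\gamma,u)$ be a solution and $\theta=\gamma u$. The pair $(\gamma',\min(\theta/\gamma',1))$ is admissible for every $\gamma'>0$. The derivative of its cost in $\log\gamma'$ is $c^{-1}\E(1-\theta/\gamma')_+-1$. It vanishes at $\gamma'=\gamma$, so $\E u=1-c$.

Now fix $\gamma$. The cost and the constraint are affine in the law of $(R,u)$, and a small constant $u$ satisfies the constraint strictly. The optimal value is thus a convex nonincreasing function of the level, finite near $b$. Let $-\lambda$ be a subgradient at $b$. Every solution with this $\gamma$ minimizes $\E[J(u)+c\lambda\xi(\gamma Ru)]$ without the constraint, and satisfies $\lambda(\E\,\xi(\gamma Ru)-b)=0$. Comparing with rational values of $u$ and using left-continuity, we see that $u$ minimizes the integrand almost surely. This says that $\gamma Ru\in\mathcal D(\gamma R)$, because values $t>s$ are never optimal in $\mathcal D(s)$. Since $\lambda=0$ would force $u=1$, we have $\lambda>0$ and the constraint is active.

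Comparison with the value $1$ gives
\[
\tfrac12(1-u)^2\leq J(u)\leq c\lambda\big(\xi(\gamma R)-\xi(\gamma Ru)\big)\leq c\lambda .
\]
So $u$ is bounded away from $0$, and $a$ is bounded. For small $R$, the Lipschitz condition gives $1-u=O(R)$. Hence $a/R$ is bounded.

\medskip

\noindent$(iii)$. The admissible set does not depend on $c$, so $v(b)$ is a concave function of $1/c$. It is differentiable outside a countable set. At a point of differentiability, all solutions have the same $\E J(u)$, hence the same $\gamma$, and we may use the same $\lambda$ for them. The minimum that defines $\mathcal D(s)$ is likewise concave in $1/s$, so $\mathcal D(s)$ is a single point except for countably many $s$. As $R$ has no atom, $u$ is determined by $R$ almost surely.

\medskip

We note two consequences. The function $v$ is strictly decreasing on $(0,1-c)$, since the constraint is always active. It is left-continuous, since we may replace $u$ by a small constant on an independent event of small probability.

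\section{Proof of Theorem 3.2}

\noindent By affine equivariance we work with $Y_i=\sqrt{R_i}\,U_i$. The operator $V$ then enters only through $T(V^{1/2}\,\cdot\,V^{1/2})$. We write $\av$ for the average over $i\leq n$, and $C$ for constants. With $y_i=(Y_i,1)\in\mathbb R^{q+1}$, put
\[
S(a)=\av\,a_iU_iU_i^{\top},\qquad M(w)=\av\,w_iy_iy_i^{\top},\qquad\bar w=\av\,w_i .
\]
If $a_i=w_iR_i$, then $S(a)$ is the upper left block of $M(w)$. The Schur complement of the last diagonal entry $\bar w$ is $C(w)$. Thus $\det M(w)=\bar w\det C(w)$ and
\begin{equation}\label{schur}
y_i^{\top}M(w)^{-1}y_j=\big(Y_i-\mu(w)\big)^{\top}C(w)^{-1}\big(Y_j-\mu(w)\big)+1/\bar w .
\end{equation}

\subsection{Preliminary lemmas}

For $0<\varepsilon<1-c$, let $\mathcal A_\varepsilon$ be the set of $a\in[0,1/\varepsilon]^n$ with at least $(c+\varepsilon)n$ coordinates $\geq\varepsilon$. Let $\mathcal W_\varepsilon$ be the set of $w$ such that all $w_i$ and $w_iR_i$ lie in $[0,1/\varepsilon]$, and both are $\geq\varepsilon$ for at least $(c+\varepsilon)n$ indices.

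We write $U_i=\sqrt q\,Z_i/\|Z_i\|$, where the $Z_i$ are the rows of a standard Gaussian matrix $Z$ independent of the $R_i$. Then $\max_i|\|Z_i\|^2/q-1|\to0$ in probability, and $\|Z\|\leq3\sqrt n$ with probability tending to $1$.

\stat{Lemma 1.} \textit{There is $\delta=\delta(\varepsilon)>0$ such that, with probability tending to $1$, the eigenvalues of all $M(w)$, $w\in\mathcal W_\varepsilon$, and of all $S(a)$, $a\in\mathcal A_\varepsilon$, lie in $[\delta,1/\delta]$.}

\medskip

\noindent\textit{Proof.} The upper bounds follow from that on $\|Z\|$. Condition on the $R_i$. Let $I$ be a set of $N=\lceil(c+\varepsilon)n\rceil$ indices with $R_i\in[\varepsilon^2,\varepsilon^{-2}]$, and let $Q_I$ be the matrix with rows $y_i$, $i\in I$. It suffices to bound $\|Q_Iz\|/\sqrt n$ from below, over all such $I$ and all unit vectors $z=(z',z'')\in\mathbb R^q\times\mathbb R$. We may assume that $\|Q_I\|\leq C\sqrt n$ for all $I$.

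If $\|z'\|$ is below a small constant, use $\|Q_Iz\|\geq|z''|\sqrt N-C\sqrt n\|z'\|$. For any other fixed $z$, the coordinates of $Q_Iz$ are independent and have bounded densities. The volume of a Euclidean ball then gives $P(\|Q_Iz\|\leq t\sqrt n)\leq(Ct)^N$. Using a $t$-net of these $z$, the probability that $\|Q_Iz\|\leq t\sqrt n$ for some $I$ and $z$ is at most $2^n(3/t)^{q+1}(C't)^N$. This tends to $0$ for a small fixed $t$. The assertion on $S(a)$ follows by taking all $R_i=1$. \hfill$\Box$

\bigskip

For a bounded variable $a\geq0$ with $P(a>0)>c$, define $\gamma(a)>0$ and $L(a)$ by
\[
\E\,\frac{\gamma(a)\,a}{1+c\gamma(a)a}=1,\qquad L(a)=\frac1c\,\E\log\big(1+c\gamma(a)a\big)-\log\gamma(a)-1 .
\]
Both are continuous under weak convergence of uniformly bounded variables. For a vector $a$, we define $\gamma(a)$, $L(a)$, $\mathrm{MP}_a$ and $\kappa(a)$ from the empirical law of its coordinates. Direct substitution shows that, if $u$ is bounded away from $0$,
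\begin{equation}\label{LF}
\E u=1-c,\quad a=\frac{1-u}{c\gamma u}\qquad\Longrightarrow\qquad P(a>0)>c,\quad\gamma(a)=\gamma,\quad L(a)=F(\gamma,u).
\end{equation}
For non-random weights, limits of the following kind are classical (\cite{mp}, \cite{tulino}). We need them for weights chosen after seeing the data.

\stat{Lemma 2.} \textit{The following quantities tend to $0$ in probability, uniformly over $a\in\mathcal A_\varepsilon$ or, where $w$ appears, over $w\in\mathcal W_\varepsilon$ with $a_i=w_iR_i$:}

\noindent$(i)$ \textit{$q^{-1}\tr S(a)^{-1}-\gamma(a)$, and the distance from the spectral distribution of $S(a)$ to $\mathrm{MP}_a$;}

\noindent$(ii)$ $\displaystyle\av\,\min\Big(1,\Big|\frac1q\,y_i^{\top}M(w)^{-1}y_i-\frac{\gamma(a)R_i}{1+c\gamma(a)a_i}\Big|\Big)$;

\noindent$(iii)$ $q^{-1}\log\det M(w)-L(a)$;

\noindent$(iv)$ \textit{$q^{-1}\tr T(V^{1/2}S(a)V^{1/2})^j-m_{n,j}(a)$, for each $j\geq1$, where $m_{n,j}(a)$ is the expectation of the first term for fixed $a$;}

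\noindent$(v)$ $n\tr T(S(a))^2/(2p_*)-\kappa(a)$.

\medskip

\noindent\textit{Proof.} Replacing $U_i$ by $Z_i$ changes $S(a)$ by $o_P(1)$ in norm, uniformly over bounded $a$. We make this replacement when convenient.

\emph{Uniformity.} Let $H(a,a',Z)$ be $q^{-1}$ times the trace of a fixed polynomial in $S(a)$, $S(a')$ and non-random matrices of bounded norm, where $a,a'\in[-1/\varepsilon,1/\varepsilon]^n$. On $\{\|Z\|\leq3\sqrt n\}$, this function is $C/n$-Lipschitz in $Z$ for the Frobenius norm, and $C$-Lipschitz in $(a,a')$ for the supremum norm. Extend it to all $Z$ with the same Lipschitz constant. By Gaussian concentration \cite{ledoux}, it deviates from its mean by more than $\eta$ with probability at most $2\exp(-\eta^2n^2/(2C^2))$. An $\eta$-grid for $(a,a')$ has only $e^{O(n)}$ points. So $H$ is uniformly within $o_P(1)$ of a non-random function of $(a,a')$. Consequently, an approximation of $H$ that holds in probability along every non-random sequence of weights holds uniformly.

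By Lemma 1 and polynomial approximation on $[\delta,1/\delta]$, this principle also applies, for $a\in\mathcal A_\varepsilon$, to $q^{-1}\tr\varphi(S(a))$ with $\varphi$ continuous, and to $q^{-1}\tr(S(a)^{-1}S(a'))$. It applies to the traces in $(iv)$ as well. Indeed, put $B=f(V)^{-1/2}V^{1/2}$ and $A=BS(a)B^{\top}$. Then $\|B\|^2\leq K$, the spectrum of $f(A)$ lies in $[\delta,1/\delta]$, and the operator in $(iv)$ is similar to $f(A)^{-1}A-\I$. As this operator is bounded, $(iv)$ follows.

\emph{Identification.} Let $a\in\mathcal A_\varepsilon$ be non-random. The limit of the spectral distribution is the theorem of \cite{mp}. Put $g=q^{-1}\tr S(a)^{-1}$. Remove the $i$-th term from $S(a)$, and use the concentration of a quadratic form in $U_i$ and the Sherman--Morrison formula. This gives, uniformly in $i$,
\begin{equation}\label{loo}
q^{-1}U_i^{\top}S(a)^{-1}U_i=\frac g{1+cga_i}+o_P(1).
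\end{equation}
The average of $a_i$ times the left side is $1$. Hence $g=\gamma(a)+o_P(1)$, which proves $(i)$.

Multiply \eqref{loo} by $a_i'$, average, and use uniformity in $a'\in[-1,1]^n$. We find that \eqref{loo}, with $g=\gamma(a)$, holds in mean absolute value uniformly in $a$. The upper left block of $M(w)^{-1}$ differs from $S(a)^{-1}$ by a bounded matrix of rank one. The last coordinate of $y_i$ changes $(q^{-1}y_i^{\top}M(w)^{-1}y_i)^{1/2}$ by $O(q^{-1/2})$. With the tightness of the $R_i$, this proves $(ii)$.

Along the segment $a(t)=1-t+ta$, the derivative of $q^{-1}\log\det S(a(t))$ is $\av\,(a_i-1)q^{-1}U_i^{\top}S(a(t))^{-1}U_i$. By the above, it is uniformly close to the derivative of $L(a(t))$. At $t=0$, Bartlett's decomposition gives the limit $(1-1/c)\log(1-c)-1=L(1)$. Since $\det M(w)/\det S(a)\in[\delta,1/\delta]$, we get $(iii)$.

Finally, with Gaussian rows, $\frac12\tr T(S(a))^2=\sum_{\ell<k}\tr(P_kP_\ell)$. Here $P_k$ is the orthogonal projector of $\mathbb R^n$ onto the span of the $k$-th block of columns of $\operatorname{diag}(\sqrt{a_i})Z$. For non-random $a$, the $P_k$ are independent, and $\E P_k$ is diagonal by the sign symmetry of the rows. By \eqref{loo} in dimension $p_k$, its diagonal entries are $g_ka_i/(1+g_ka_i)+o(1)$. This identifies the expectation of the trace, and $(v)$ follows from $(iv)$. \hfill$\Box$

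\subsection{Proof of the theorem}

Every subsequence has a further subsequence along which, almost surely, the empirical law of the $R_i$ converges and the conclusions of both lemmas hold for all rational $\varepsilon$. We fix such an outcome and argue deterministically.

\medskip

\noindent\emph{Step 1: upper bound.} Let $(\gamma,u)$ solve \eqref{var} at a level $b'<b$. Choose $w$, with $w_i$ and $w_iR_i$ bounded, such that the empirical law of $(R_i,w_iR_i)$ tends to the law of $(R,a)$. This can be done by cutting $(0,\infty)$ into short intervals and distributing the values of $a$ within each of them. By \eqref{LF}, $w\in\mathcal W_\varepsilon$ for some $\varepsilon$.

By Lemma 2, \eqref{schur} and \eqref{LF}, $q^{-1}\log\det C(w)\to v(b')$, and the empirical law of the distances $d_i(\mu(w),C(w))$ tends to that of $\gamma Ru$. For $\eta>0$, there is a continuous function between $\xi(\cdot/(1+\eta))$ and $\xi$. So $(\mu(w),(1+\eta)C(w))$ eventually satisfies \eqref{S}. Letting $\eta\downarrow0$ and $b'\uparrow b$, we obtain
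\[
\limsup q^{-1}\log\det\widetilde V_n\leq v(b).
\]

\noindent\emph{Step 2: lower bound.} Consider any sequence of pairs $(m,G)$, with distances $d_i$, such that $\limsup\av\,\xi(d_i)\leq b$ and $q^{-1}\log\det G\to l<\infty$. Put
\[
\widehat G=\begin{pmatrix}G+mm^{\top}&m\\ m^{\top}&1\end{pmatrix},
\]
so that $\det\widehat G=\det G$ and $y_i^{\top}\widehat G^{-1}y_i=qd_i+1$. For $w\in\mathcal W_\varepsilon$ and $a_i=w_iR_i$, let $\zeta_1,\dots,\zeta_{q+1}$ be the eigenvalues of $\widehat G^{-1}M(w)$. Lemma 2$(iii)$ gives
\begin{equation}\label{stein}
0\leq\frac1q\sum_jJ(\zeta_j)=l+\av\,w_id_i-1-L(a)+o(1).
\end{equation}
Put $\theta_i=d_i/R_i$. Along a subsequence, the empirical law of $(R_i,\theta_i)$ converges on $(0,\infty)\times[0,\infty]$ to the law of some $(R,\theta)$. By lower semicontinuity, $\E\,\xi(R\theta)\leq b$. Hence $P(\theta\leq B)\geq\beta>c$, with $B$ and $\beta$ as in \eqref{coer}.

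For $0<\eta<B$, there is therefore $\gamma_\eta$ such that $u_\eta=\min(\max(\theta,\eta)/\gamma_\eta,1)$ has mean $1-c$. Define
\[
\varphi(t)=\frac1c\Big(\frac1{\max(t,\eta)}-\frac1{\gamma_\eta}\Big)_+,\qquad w_i=\min\big(\varphi(\theta_i)/R_i,\,A\big).
\]
For large $A$, these weights belong to some $\mathcal W_\varepsilon$. We have $w_id_i\leq\theta_i\varphi(\theta_i)$, and the average of the right side tends to $\E\,\theta\varphi(\theta)\leq c^{-1}\E(1-u_\eta)=1$. Let $n\to\infty$ in \eqref{stein}, and then $A\to\infty$. By \eqref{LF},
\[
l\geq L(\varphi(\theta))=F(\gamma_\eta,u_\eta).
\]
By \eqref{coer}, $\gamma_\eta$ has a limit point $\gamma\in(0,\infty)$ as $\eta\downarrow0$. Put $u=\min(\theta/\gamma,1)$. Fatou's lemma gives $F(\gamma,u)\leq l$. In particular $u>0$ almost surely, so $(\gamma,u)$ is admissible and $l\geq v(b)$. This proves $(i)$.

\medskip

\noindent\emph{Step 3: the case of equality.} For the S-estimator, $l=v(b)$, so the pair $(\gamma,u)$ just found is a solution. Let $A$ bound its variables $a$ and $a/R$, and take
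\[
a_i=\min\Big(\frac1c\Big(\frac1{\theta_i}-\frac1\gamma\Big)_+,\,A,\,AR_i\Big),\qquad w_i=\frac{a_i}{R_i}.
\]
The empirical law of $(R_i,a_i)$ tends to that of $(R,a)$, and $w\in\mathcal W_\varepsilon$ for some $\varepsilon$. Also $\av\,w_id_i\to1$. By \eqref{LF} and \eqref{stein},
\begin{equation}\label{close}
\frac1q\sum_jJ(\zeta_j)\to0,\qquad\text{and hence}\qquad\frac1q\sum_j|\zeta_j-1|\to0 .
\end{equation}
For fixed $r$, the matrix $\av\,\mathbf 1_{\{R_i\leq r\}}y_iy_i^{\top}$ has bounded norm. With Lemma 1 this gives
\[
\av\,\mathbf 1_{\{R_i\leq r\}}\,\frac1q\big|y_i^{\top}\big(\widehat G^{-1}-M(w)^{-1}\big)y_i\big|\leq\frac Cq\sum_j|\zeta_j-1|\to0 .
\]
By Lemma 2$(ii)$, the empirical law of $(R_i,d_i)$ tends to that of $(R,\gamma Ru)$.

By \eqref{close}, the quadratic forms of $\widehat G$ and $M(w)$ have ratio $1+o(1)$ on a subspace of codimension $o(q)$. Restrict them to the vectors $(z,0)$ with $z\perp m$. We obtain a subspace $E\subset\mathbb R^q$, of codimension $o(q)$, on which the forms of $\widetilde V_n$ and $S(a)$ have ratio $1+o(1)$. By the Courant--Fischer theorem and Lemma 2$(i)$, the spectral distribution of $\widetilde V_n$ tends to $\mathrm{MP}_a$.

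The eigenvalues of $\I+T(Q)$ are the min--max values of $z^{\top}Qz/z^{\top}f(Q)z$. Compare $Q=V^{1/2}\widetilde V_nV^{1/2}$ with $Q=V^{1/2}S(a)V^{1/2}$. Their numerators, and their denominators, have ratio $1+o(1)$ on $\bigoplus_k(\mathcal X_k\cap V^{-1/2}E)$, which has codimension $o(q)$. So the spectral distributions of $\widetilde T_n$ and $T(V^{1/2}S(a)V^{1/2})$ are at distance $o(1)$. Under $\mathscr H_0$, the second operator has the same spectrum as $T(S(a))$, and Lemma 2$(v)$ gives $n\widetilde S_n/p_*\to\kappa$. Every limit point thus comes from a solution, which proves $(ii)$ and $(iii)$.

For $(iv)$, the bounded vectors $(a_i)$ and $(a_i^\circ)$ have the same limiting empirical law. After a permutation, $\av|a_i-a_i^\circ|\to0$. The function $m_{n,j}$ is symmetric. The trace norm of $S(a)-S(a')$ is at most $q\av|a_i-a_i'|$, so Lemma 1 gives $|m_{n,j}(a)-m_{n,j}(a')|\leq C\av|a_i-a_i'|+o(1)$ on $\mathcal A_\varepsilon$. By Lemma 2$(iv)$, the moments of the two spectral distributions differ by $o(1)$. Both distributions are supported in $[-1,K-1]$, and the result follows.

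\section{Proof of Theorem 4.1}

\noindent Here $R=1$. Put
\[
\Lambda(c)=\Big(1-\frac1c\Big)\log(1-c)-1=-\sum_{j\geq1}\frac{c^j}{j(j+1)} .
\]
Admissible pairs with $\E u=1-c$ correspond, through $\theta=\gamma u$ and $\gamma=\E\theta/(1-c)$, to the positive variables $\theta$ such that $\E\,\xi(\theta)\leq b$ and $\theta\leq\E\theta/(1-c)$. For these pairs,
\begin{equation}\label{gauss}
F(\gamma,u)=\Lambda(c)+\frac{\Delta(\theta)}c-\log\E\theta .
\end{equation}
The best constant is $\theta=t_0$, with cost $\Lambda(c)-\log t_0$.

\medskip

\noindent$(i)$ and $(ii)$. A non-constant solution satisfies $0<\Delta(\theta)\leq c\log(\E\theta/t_0)$. It therefore belongs to $\Theta$, and both terms of the maximum in \eqref{cstar} are at most $c$. This is impossible if $c<c^*$. If $c>c^*$, some $\theta\in\Theta$ makes both terms smaller than $c$. By \eqref{gauss}, it is strictly better than every constant. Then $\kappa>1$ for each solution. Since $\kappa$ is continuous on the compact set of solutions, its minimum exceeds $1$. Theorem 3.2 gives both assertions on $\widetilde S_n$.

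\medskip

\noindent$(iii)$. For Tukey's loss with $b\leq1/2$, we have $t_0\leq1-2^{-1/3}<0.21$. Consider
\[
g(x)=\frac{\xi(x)-b}{3t_0(1-t_0)}+x-t_0-\log\frac x{t_0},\qquad g'(x)=\frac{1-x}x\Big(\frac{x(1-x)}{t_0(1-t_0)}-1\Big).
\]
The minimum of $g$ on $(0,1]$ is attained at $t_0$ or at $1$. Now $g(t_0)=0$, and
\[
t_0\,g(1)=\tfrac13(1-t_0)(1+2t_0)+t_0\log t_0\geq\tfrac13+0.21\log0.21>0 .
\]
So $g\geq0$ on $(0,1]$. Let $c<1-b$, and let $\theta\in\Theta$ have mean $m$ and satisfy $\theta\leq\gamma=m/(1-c)$. By concavity, $b\geq\E\,\xi(\theta)\geq(1-c)\xi(\gamma)$. Hence $\gamma<1$, so that $\theta<1$ and $m<1-c$. From $\E g(\theta)\geq0$ we get
\[
\E\log(\theta/t_0)\leq m-t_0<m\log(m/t_0)<(1-c)\log(m/t_0).
\]
This means that $\Delta(\theta)>c\log(m/t_0)$. Therefore $c^*=1-b$.

For a general loss, let $t>0$ satisfy $\xi(t)<b$, and put $\pi=(b-\xi(t))/(1-\xi(t))$. For $c<1-b$, put $c'=c/(1-\pi)<1$ and $\gamma=t/(1-c')$. Let $u=1$ with probability $\pi$, and $u=1-c'$ otherwise. This pair is admissible, and its cost is
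\[
\Lambda(c')-\log t\leq\Lambda(c)-\frac{c\pi}{2(1-\pi)}-\log t .
\]
For $c<c^*$ it cannot be smaller than $\Lambda(c)-\log t_0$. Hence
\[
c^*\leq\frac{2(1-b)\log(t_0/t)}{b-\xi(t)} .
\]
For the minimum volume ellipsoid, take $t=t_0=1$. For a loss that is smooth near $t_0$, let $t\uparrow t_0$.

It remains to show that $c^*>0$ in the smooth case. Otherwise, both terms of the maximum in \eqref{cstar} tend to $0$ along a sequence in $\Theta$. With $m=\E\theta$, we then have $\theta/m\leq2$ eventually, and $\theta/m\to1$ in probability. The constraint forces $m\to t_0$. Since $\xi$ is bounded and $C^2$ near $t_0$, we have $\xi(x)\geq\xi(m)+\xi'(m)(x-m)-C(x-m)^2$ for all $x\geq0$. Hence
\[
\xi(m)-b\leq C\operatorname{var}(\theta)\leq C'\,\E J(\theta/m)=C'\Delta(\theta).
\]
But $\xi(m)-b\sim t_0\xi'(t_0)\log(m/t_0)$. So the first term in \eqref{cstar} does not tend to $0$, a contradiction.

\section{Proof of Theorem 4.2}

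\noindent In case $(a)$, we first check that $\mathcal D(\gamma)=\{t_0\}$. By \eqref{foc}, $\lambda=1/(t_0\xi'(t_0))$ for every ratio below $c^*$. Up to a constant, the function minimized in $\mathcal D(\gamma)$ is
\[
J(t/t_0)+c\big[\lambda(\xi(t)-b)-t/t_0+1\big].
\]
It is affine in $c$. For $t\neq t_0$, it is positive at $c=0$, and nonnegative for all $c<c^*$ by Theorem 3.1. It is thus positive for $c<c^*$.

We can now treat both cases together. Select a point $d(r)\in\mathcal D(\gamma r)$, for instance the smallest, and take $w_i^\circ=\lambda\xi'(d(R_i))$. The function $d$ is continuous wherever $\mathcal D(\gamma r)$ is a single point. In case $(a)$, $\max_i|R_i-1|\to0$, so these weights tend uniformly to $1/t_0$. As in the proof of Theorem 3.1, $d(r)/(\gamma r)$ is at most $1$ and is bounded away from $0$. Hence $w_i^\circ=0$ when $R_i$ is large.

By Theorem 3.2 and \eqref{foc}, $\lambda_n=1/\av(d_i\xi'(d_i))\to\lambda$. In particular, the gradient of the constraint in \eqref{S} does not vanish. The Lagrange equations read
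\[
\widetilde\mu_n=\mu(w),\qquad\widetilde V_n=C(w),\qquad w_i=\lambda_n\xi'(d_i).
\]
The $w_i$ are bounded, and Theorem 3.2 gives $\av|w_i-w_i^\circ|\to0$. It suffices to prove that, in probability,
\begin{equation}\label{unif}
\max_i\,(1+R_i)\,|w_i-w_i^\circ|\to0 .
\end{equation}
Indeed, \eqref{unif} gives $\|M(w)-M(w^\circ)\|\to0$. By Lemma 1, the forms of these matrices then have ratio $1+o_P(1)$. So do those of their Schur complements, and the min--max formula gives the assertion on the eigenvalues.

\medskip

\noindent\emph{Step 1: leaving observations out.} Let $w'$ be obtained from $w$ by setting $w_i'=0$ and giving at most one other coordinate an arbitrary nonnegative value. We claim that, uniformly in $i$ and $w'$,
\begin{equation}\label{cav}
q^{-1}y_i^{\top}M(w')^{-1}y_i=\gamma R_i+o_P(1)\,(1+R_i).
\end{equation}
Fix a small $\eta>0$ and put $w_j^\pm=(w_j^\circ\pm\eta/(1+R_j))_+$. We have $w_j^-\leq w_j'\leq w_j^+$ outside a set $I\ni i$ of size $o_P(n)$. So $M(w')^{-1}$ lies between two matrices. The larger one uses the weights $w^-$ outside $I$ and $0$ on $I$. The smaller one uses $w^+$ outside $I$, $0$ at $i$, and weights tending to infinity on $I\setminus\{i\}$.

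By Lemma 1, both matrices have norm at most $1/\delta$, where $\delta$ does not depend on $\eta$. The infinite weights make a perturbation of rank at most $|I|$. By Lemma 2$(i)$, the normalized traces of the upper left blocks of both matrices are therefore close to $\gamma$ when $\eta$ and $|I|/n$ are small.

For fixed $i$ and $I$, and given the radii, the two matrices are independent of $U_i$. When their norms are at most $1/\delta$, concentration on the sphere \cite{ledoux} shows that the normalized quadratic forms of their upper left blocks at $U_i$ are within $\eta$ of the normalized traces, except with probability $Ce^{-\eta^2n/C}$. For small $\eta'$, this permits a union bound over all $i$ and all $I$ with $|I|\leq\eta'n$. The last coordinate of $y_i$ is negligible, as in Lemma 2$(ii)$. Letting $\eta\to0$ proves \eqref{cav}.

\medskip

\noindent\emph{Step 2: near orthogonality.} We again pass to an almost surely convergent subsequence. Let $s_i$ be the left side of \eqref{cav} when no other weight is changed, and let $c_n=q/n$. By \eqref{schur} and the Sherman--Morrison formula,
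\begin{equation}\label{sm}
d_i+\frac1{q\bar w}=\frac{s_i}{1+c_nw_is_i}.
\end{equation}
Consider indices $i=i_n$ such that $R_i$ is bounded away from $0$ and $d_i$ is bounded. By \eqref{sm}, $d_i$ is bounded away from $0$. Put $x_j=Y_j-\widetilde\mu_n$ and $\delta_j=(x_j^{\top}\widetilde V_n^{-1}x_i)^2/(q^2d_i)$. Then $\delta_i=d_i$ and $\sum_jw_j\delta_j=1/c_n$. We claim that
\begin{equation}\label{orth}
\max_{j\neq i}\frac{\delta_j}{1+d_j}\to0,\qquad\sum_{j:\,d_j\leq2}\delta_j=O(1).
\end{equation}
Let $\Gamma$ be the Gram matrix of $(y_i,y_j)$ for $q^{-1}M(w')^{-1}$, where $w'_i=w'_j=0$. Apply \eqref{cav} with $w'_j=0$ and with $w'_j\to\infty$. We find that $\Gamma_{11}$ and $\Gamma_{11}-\Gamma_{12}^2/\Gamma_{22}$ have ratio tending to $1$. So the correlation coefficient of $\Gamma$ tends to $0$, uniformly in $j$. The Gram matrix for $q^{-1}M(w)^{-1}$ is $(\Gamma^{-1}+c_n\operatorname{diag}(w_i,w_j))^{-1}$, whose correlation coefficient is no larger in absolute value. With \eqref{schur}, this proves the first claim.

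For the second, fix a large $r$. The indices with $R_j\leq r$ contribute $O(1)$, by \eqref{schur} and the boundedness of $M(w)^{-1}$ and of $\av\,\mathbf 1_{\{R_j\leq r\}}y_jy_j^{\top}$. If $R_j>r$ and $d_j\leq2$, then \eqref{cav} and \eqref{sm} give $w_j\geq1/4$. These indices contribute at most $4/c_n$.

\medskip

\noindent\emph{Step 3: global optimality at one observation.} Fix $\sigma>0$ and define $G$ by
\[
G^{-1}=\sigma^{-1/q}\Big(\widetilde V_n^{-1}+\frac{\sigma-1}{qd_i}\,\widetilde V_n^{-1}x_ix_i^{\top}\widetilde V_n^{-1}\Big).
\]
Then $\det G=\det\widetilde V_n$, and the new distances are $d_j'=\sigma^{-1/q}(d_j+(\sigma-1)\delta_j)$. We must have $\av\,\xi(d_j')\geq b\geq\av\,\xi(d_j)$, since otherwise $G$ could be shrunk. As $\sum_jw_jd_j=n$,
\[
\sum_jw_j(d_j'-d_j)=\sigma^{-1/q}\Big(n+\frac{\sigma-1}{c_n}\Big)-n=\frac{J(\sigma)}c+o(1).
\]
By \eqref{orth} and the uniform continuity of $\xi'$,
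\[
\sum_{j\neq i}\Big[\lambda_n\big(\xi(d_j')-\xi(d_j)\big)-w_j(d_j'-d_j)\Big]\to0 ;
\]
here the terms with $d_j>2$ vanish for large $n$. By \eqref{sm}, $1-cw_id_i=d_i/s_i+o(1)$. Combining these facts, we obtain
\begin{equation}\label{one}
(\sigma-1)\frac{d_i}{s_i}-\log\sigma+c\lambda\big(\xi(\sigma d_i)-\xi(d_i)\big)\geq-o(1).
\end{equation}

Suppose that \eqref{unif} fails along indices $i=i_n$. We may assume that $R_i\to r\in[0,\infty]$, with $r=1$ in case $(a)$. If $r=0$, then $d_i\to0$ by \eqref{sm}, and both $w_i$ and $w_i^\circ$ tend to $\lambda\xi'(0)$. If $0<r<\infty$, then $s_i\to\gamma r$. Since \eqref{one} holds for every $\sigma$, each limit point of $d_i$ belongs to $\mathcal D(\gamma r)=\{d(r)\}$, so $w_i-w_i^\circ\to0$. If $r=\infty$, then $w_i^\circ=0$ eventually, so $w_i>0$ and $d_i\leq1$. Then $d_i/s_i\to0$, and \eqref{one} is false when $\log\sigma>c\lambda$. Each case gives a contradiction, and \eqref{unif} is proved.

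\section{Proof of Theorem 5.1}

\noindent We have $\omega^*>0$ because $v$ is strictly decreasing. We use the notation and the steps of Section 7.2, with $Y_0=r_0e$ and $y_0=(Y_0,1)$. Let $l$ be a limit point of $q^{-1}\log\det\widetilde V_n$.

The pairs $(m,G)$ of Step 1, built at a level below $b_-$, are feasible for the enlarged sample. Hence $l\leq v(b_-)$. Now build them at a level below $b_+$, and replace $G$ by $G+(Y_0-m)(Y_0-m)^{\top}$. The distances of the clean points do not increase, and that of $Y_0$ is at most $1/q$. So the new pair is feasible. By Lemma 1, $m$ and $G^{-1}$ are bounded, and the log-determinant increases by at most $2\omega q+o(q)$. Therefore
\begin{equation}\label{up}
l\leq\min\big(v(b_-),\ v(b_+)+2\omega\big).
\end{equation}

Along a subsequence with $d_0>1$, the clean points satisfy the constraint at level $b_-+o(1)$. Step 2 gives $l\geq v(b_-)$.

Along a subsequence with $d_0\leq1$, they satisfy it at level $b_++o(1)$. In \eqref{stein}, replace $M(w)$ by $M'=M(w)+y_0y_0^{\top}/n$. The trace of $\widehat G^{-1}M(w)$ increases by $(qd_0+1)/n=O(1)$. By Lemma 1, the log-determinant increases by
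\[
\log\big(1+y_0^{\top}M(w)^{-1}y_0/n\big)=2\omega q+o(q).
\]
So \eqref{stein} holds with $l-2\omega$ in place of $l$, and Step 2 gives $l\geq v(b_+)+2\omega$. Comparing the two lower bounds with \eqref{up} proves the assertions on $d_0$.

Let $\omega<\omega^*$. Then $l-2\omega=v(b_+)$, and the weights of Step 3 give $\sum_jJ(\zeta_j)=o(q)$ for the eigenvalues of $\widehat G^{-1}M'$. Each $\zeta_j$ is thus at least $\exp(-o(q))$, that is, $\widehat G\leq\exp(o(q))M'$. Evaluating both sides at $(z,0)$, we get
\[
z^{\top}\widetilde V_nz\leq\exp(o(q))\|z\|^2\qquad\text{for }z\perp e .
\]
On the other hand, the ellipsoid $\{d\leq1\}$ contains $Y_0$ and a clean point of norm $O(\sqrt q)$. Its width along $e$ is $2(q\,e^{\top}\widetilde V_ne)^{1/2}$. Hence $e^{\top}\widetilde V_ne\geq\exp(2\omega q-o(q))$.

Under $\mathscr H_0$, standardizing by $V^{-1/2}$ does not change the spectrum of $\widetilde T_n$. View $e_k$ as a vector of $\mathbb R^q$, and write $e_k=\|e_k\|^2e+z_k$ with $z_k\perp e$ and $\|z_k\|\leq1$. By the last two bounds, the angle between $e_k$ and $e$, for the inner product defined by $\widetilde V_n$, tends to $0$. Put $z=\sum_ke_k/(e_k^{\top}\widetilde V_ne_k)^{1/2}$. Then $z^{\top}f(\widetilde V_n)z=K$ and $z^{\top}\widetilde V_nz\to K^2$. The largest eigenvalue of $\widetilde T_n$ therefore tends to $K-1$.

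\end{document}
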